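# Identifying Sparse Boolean Networks with Small Interventions

Claude

*Autonomous unpublished manuscript*

## Abstract

A basic way to map a regulatory network is to knock out or overexpress a few genes and measure all the others. Consider a Boolean network of $N$ genes, each with at most $s$ unknown regulators, in which only a constant number of genes can be perturbed at once. In 1998, Akutsu, Kuhara, Maruyama and Miyano showed that the number of experiments needed to identify it lies between $\Omega(N^s)$ and $O(N^{2s})$. We show that the answer is $\Theta(N^{s+1/2})$. As in bandits with sparse network interference, each gene is a separate local estimation problem, and one experiment can serve many of these problems. We also determine the complexity for every number of rounds of adaptivity and, up to logarithms, for every perturbation size. The complexity is $\Theta(N^{s+1/(s+1)})$ for conjunctive networks and $\Theta(N2^N)$ for unrestricted networks, which closes the other two gaps in that work. When every experiment reaches a stable state, a Fourier-analytic argument gives $\Theta(N^s)$.

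## 1 Introduction

Perturbation experiments are a main source of causal knowledge about gene regulation. An experimenter forces a few genes on or off and records the expression of every gene. Measuring all genes at once is routine, but forcing many at once is not. Feedback adds a second difficulty: the network may never settle, so a gene's recorded value need not agree with the recorded values of its regulators.

Akutsu et al. [2] formalized this problem for Boolean networks and bounded the number of experiments needed to recover every regulatory rule. Their bounds match for acyclic networks. For networks with feedback they left three gaps, shown in Table 1. The main one is a factor of $N^s$ for networks with at most $s$ regulators per gene.

We close these gaps. The problem resembles that of Agarwal et al. [1] on bandits with network interference. In their setting each unit responds to a few, possibly unknown, neighbors. This makes each response linear in a common Fourier basis, so one shared set of experiments can fit all $N$ responses separately. Genes are units of this kind, and the identification problem turns on how much sharing remains possible when experiments are small. If the network always settles, learning $N$ rules costs only a constant factor more than learning one. In general it costs a factor of order $\sqrt N$ more.

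| Networks | Lower bound [2] | Upper bound [2] | This paper |
|---|---|---|---|
| At most $s$ regulators | $\Omega(N^s)$ | $O(N^{2s})$ | $\Theta(N^{s+1/2})$ |
| At most $s$ regulators, AND rules | $\Omega(N^s)$ | $O(N^{s+1})$ | $\Theta(N^{s+1/(s+1)})$ |
| Unrestricted | $\Omega(2^N)$ | $O(N2^N)$ | $\Theta(N2^N)$ |

*Table 1: Experiments needed for identification. In the first two rows, an experiment forces a bounded number of genes.*

**Contributions.**

(i) For sparse networks we give a deterministic algorithm that uses $O(N^{s+1/2})$ experiments, and a matching lower bound for randomized algorithms.

(ii) For deterministic algorithms with $r$ rounds, we show that the optimal exponent is $s+\frac12+\frac{s-1/2}{2^r-1}$. The earlier bound $N^{2s}$ is the case $r=1$. If $C\ge 2s$ genes can be forced at once, the fully adaptive complexity is $(N/C)^{s+1/2}$ up to logarithms.

(iii) We determine the complexity of conjunctive networks and of unrestricted networks.

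(iv) We show that $\Theta(N^s)$ is the complexity when stable states always exist. This covers all monotone networks as well as the acyclic ones.

## 2 Related Work

**Identifying Boolean networks.** The closest work is [2], and we know of no later improvement to the bounds in Table 1. Our summary of that paper is from memory. No proof below relies on it, and Section 3 defines the model in full. Akutsu, Miyano and Kuhara [3] show that $O(\log N)$ uniformly random state transitions identify a sparse network. Small perturbations do not produce such uniform states. Ideker et al. [6] give heuristics for choosing perturbations. Angluin et al. [4] study a complementary model, in which any number of wires of an acyclic circuit can be fixed but only its output is seen.

**Local estimation with unknown neighborhoods.** Agarwal et al. [1] minimize regret and assign a treatment to every unit in every round. They do not consider limits on the size of an intervention, or feedback among outcomes. We take from them the Fourier representation used in Section 5.2 and, like them, decode shared experiments unit by unit. Comparing two candidate neighborhoods on their union is the test used in [2]. It also appears in structure learning for factored MDPs [10, 11].

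**Combinatorial tools.** The exponent $1+1/(2^r-1)$ for finding one maximum in $r$ rounds, and the adversary based on Turán's theorem, are due to Valiant [12] and Häggkvist and Hell [5]. Our problem amounts to $N$ such searches that share their comparisons. We limit the benefit of sharing with the polynomial set systems of Nisan and Wigderson [9] and the norm graphs of Kollár, Rónyai and Szabó [8]. We also use the standard random construction of covering arrays [7].

## 3 Model & Background

We first define experiments and what they reveal. We then recall the Fourier representation and introduce the local test behind our main algorithm.

### 3.1 Problem Set-up

A *network* $f$ assigns a rule $f_v:\{0,1\}^N\to\{0,1\}$ to each gene $v\in[N]$. The *neighborhood* $\mathcal N(v)$ is the set of coordinates on which $f_v$ actually depends. We assume $v\notin\mathcal N(v)$. Cycles are allowed.

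An *experiment* $e$ is a partial assignment of values to genes. The assigned genes are *forced*, the others are *free*, and the *cost* of $e$ is the number of forced genes. A state $x\in\{0,1\}^N$ is *stable under $e$* if it extends $e$ and $x_v=f_v(x)$ for every free $v$.

Forced values propagate. Starting from $e$, repeatedly take an unassigned gene whose rule is constant on all extensions of the current partial assignment, and assign it that constant. The result is the *closure* of $e$. By induction, every stable state extends the closure.

**Assumption 1 (Observations).** Experiment $e$ returns a state $\psi(e)$. If a stable state exists under $e$, then $\psi(e)$ is one of them. Otherwise $\psi(e)$ is some extension of the closure of $e$.

We call any such map $\psi$ a *readout*, and $\psi(e)_v$ the *reading* of $v$. Every readout has the following property:

$$
\text{if $v$ is free and the forced values determine $f_v$, then $v$ reads that value.}\tag{1}
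$$

Outside Section 5.2, our algorithms use only (1). Our lower bounds satisfy all of Assumption 1. These results therefore also hold under any convention between the two.

**Complexity.** An algorithm chooses experiments of cost at most $C$ adaptively. It must output $f$ for every network in the given class and every readout. A randomized algorithm must do so with probability at least $2/3$. We count experiments in the worst case.

A class has *complexity* $\Theta(g)$ if some deterministic algorithm uses $O(g)$ experiments and every randomized algorithm needs $\Omega(g)$. Throughout, $s\ge1$ is fixed and $N$ is large. Constants depend on $s$, and also on $C$ when $C$ is fixed.

### 3.2 Background on Discrete Fourier Analysis

For $S\subseteq[N]$ let $\chi_S(x)=(-1)^{\sum_{i\in S}x_i}$. These characters form a basis for the real functions on $\{0,1\}^N$. A function depends only on the coordinates in $Z$ exactly when its expansion uses only subsets of $Z$. Hence, as in [1], every rule $g$ with at most $s$ inputs can be written as

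$$
g(x)=\langle\boldsymbol\theta_g,\boldsymbol\chi(x)\rangle,\qquad \boldsymbol\chi(x)=(\chi_S(x):|S|\le s).\tag{2}
$$

The feature map $\boldsymbol\chi$ is the same for all genes.

### 3.3 Model: Sparse Regulation

**Assumption 2 (Sparsity).** $|\mathcal N(v)|\le s$ for every gene $v$. The learner knows $s$ but not the neighborhoods.

We cannot simply regress readings on (2), because an unstable state need not satisfy the rules. Instead we test where a rule is supported, using designs confined to a small set of genes.

A *panel on $U\subseteq[N]$* is a set of experiments that force only genes in $U$ and satisfy the following condition. For every gene $v$, every $W\subseteq U\setminus\{v\}$ with $|W|\le2s$, and every assignment to $W$, some experiment extends that assignment and leaves $v$ free.

Let $Z\subseteq U\setminus\{v\}$ with $|Z|\le s$, and consider the experiments of the panel that force all of $Z$ and leave $v$ free. We say that $Z$ *passes for $v$* if, across these experiments, the reading of $v$ is a function of the values on $Z$.

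**Proposition 3.1.** *Every set $U$ has a panel of $O(\log(2+|U|))$ experiments. Under Assumptions 1 and 2, if $\mathcal N(v)\subseteq U$, then $Z$ passes for $v$ if and only if $\mathcal N(v)\subseteq Z$. In that case the panel's readings give the full table of $f_v$.*

The proof is in Appendix A. When $\mathcal N(v)\not\subseteq U$, a wrong set can pass. A wrong set is certain to be exposed only in a panel that also contains the right one.

## 4 Identifying General Sparse Networks

We organize the tests as a tournament. A *heat* on a list $\Gamma$ of sets runs a panel on $B\cup B'$ for all $B,B'\in\Gamma$, including $B=B'$. It uses at most $|\Gamma|^2$ panels.

The *winner for $v$* is any set $Z$ that lies in some $B\in\Gamma$ and passes for $v$ on all the panels $B\cup B'$, $B'\in\Gamma$. If no such set exists, the winner is $\emptyset$. One heat produces a winner for every gene.

> **Algorithm 1: Shared heats, then separate heats**
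>
> **Input:** number of rounds $r$, group sizes $x_1,\dots,x_r$.
>
> 1. Split the $s$-subsets of $[N]$ into as few groups of size at most $x_1$ as possible. Run a heat on each group.
> 2. For each gene $v$, let $\mathcal L_v$ be the list of its winners.
> 3. In each round $j=2,\dots,r$, do the following for every $v$ with $|\mathcal L_v|\ge2$. Split $\mathcal L_v$ into as few groups of size at most $x_j$ as possible, run a heat on each, and replace $\mathcal L_v$ by the winners for $v$.
> 4. For each $v$, output the table observed for the one set left in $\mathcal L_v$.

**Choosing the group sizes.** The first round serves all genes and costs about $N^sx_1$ panels. It leaves about $N^s/x_1$ candidates per gene, and removing these gene by gene costs about $N^{s+1}/x_1$. The two costs balance at $x_1\approx\sqrt N$. With few rounds, the groups must be larger.

### 4.1 Complexity Analysis

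The three theorems of this section are proved in Appendices B and C.

**Theorem 4.1.** *Suppose Assumptions 1 and 2 hold. For every fixed $C\ge2s$, the complexity of identification is*
$$\Theta\big(N^{s+1/2}\big).$$
*For $C<2s$, identification is impossible.*

For the lower bound, each unknown rule is a parity of genes that oscillate unless they are perturbed. Such a rule constrains the reading only when all of its inputs are pinned down. We give each of $\Theta(N)$ genes a list of $\Theta(N^{s-1/2})$ candidate parities, such that any two candidates share at most $2s$ lists. An experiment can then rule out only a constant number of candidates over all genes together.

**Comparison to other approaches.**

(a) *Sharing everything.* A single heat on all $s$-sets is essentially the $O(N^{2s})$ strategy of [2].

(b) *Sharing nothing.* A separate knockout tournament for each gene uses $O(N^{s+1})$ experiments. Theorem 4.1 shows that sharing saves a factor of order $\sqrt N$, and no more.

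(c) *Uniform exploration.* The design of [1] sets all $N$ units at once, so it is unavailable at bounded cost.

### 4.2 Dependence on Rounds and Cost

An *$r$-round* algorithm submits its experiments in $r$ batches. It sees the results of a batch only after submitting all of it.

**Theorem 4.2.** *Suppose Assumptions 1 and 2 hold, and fix $C\ge2s$. For every $r\ge1$, the best deterministic $r$-round algorithm uses*
$$\Theta\Big(N^{\,s+\frac12+\frac{s-1/2}{2^r-1}}\Big)$$
*experiments, with constants independent of $r$.*

Thus $N^{2s}$ is optimal for a single batch. To reach $O(N^{s+1/2})$ deterministically, $\log_2\log N\pm O(1)$ rounds are necessary and sufficient.

**Theorem 4.3.** *Suppose Assumptions 1 and 2 hold, and let $2s\le C\le N$. A deterministic algorithm identifies the network with $O\big((N/C)^{s+1/2}\log C\big)$ experiments. Every randomized algorithm needs*
$$\Omega\Big((N/C)^{s+1/2}\big/\sqrt{\log(2N/C)}\Big).$$
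*The constants depend only on $s$.*

## 5 Identifying Other Classes of Networks

The results of this section are proved in Appendix D.

### 5.1 Conjunctive Networks

A network is *conjunctive* if each rule is an AND of at most $s$ literals on distinct genes. We treat a conjunction as a set of literals, with the empty conjunction equal to $1$. Networks of OR rules reduce to this case by complementing all values.

One false literal determines a conjunction, which permits a cheaper test. A *probe* $(h,\ell)$ consists of a conjunction $h$ of at most $s$ literals and a literal $\ell\notin h$. Its experiment makes every literal of $h$ true and makes $\ell$ false.

> **Algorithm 2: Greedy shared elimination**
>
> 1. For each $v$, let $\mathcal H_v$ contain all conjunctions of at most $s$ literals that do not involve $v$.
> 2. Call $(h,\ell)$ *useful for $v$* if $h\in\mathcal H_v$ and some member of $\mathcal H_v$ contains $\ell$.
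> 3. While some $|\mathcal H_v|\ge2$, run the probe that is useful for the most genes. For each such gene $v$, delete $h$ from $\mathcal H_v$ if $v$ reads $0$. If $v$ reads $1$, delete all members that contain $\ell$.
> 4. Output the remaining conjunctions.

**Theorem 5.1.** *Under Assumption 1, for every fixed $C\ge s+1$, conjunctive networks have complexity $\Theta\big(N^{s+1/(s+1)}\big)$.*

### 5.2 Networks That Always Settle

A network *always settles* if it has a stable state under every experiment. Acyclic networks always settle. So do networks of monotone rules, by Tarski's fixed point theorem. The readout may still choose adversarially among several stable states. However, every observation now gives a valid linear equation (2) for every free gene.

> **Algorithm 3: Identification from stable states**
>
> 1. Call a rule *consistent for $v$* if it depends on at most $s$ genes, none of them $v$, and it predicts $x_v$ in every observed state $x$ in which $v$ was free.
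> 2. While some gene has two distinct consistent rules, force their inputs to values on which the two rules disagree, and record the state.
> 3. Output the unique consistent rule for each gene.

**Theorem 5.2.** *Suppose Assumptions 1 and 2 hold and the network always settles. Then Algorithm 3 identifies it with at most $(2s+1)\sum_{k\le s}\binom Nk$ experiments of cost at most $2s$. For every fixed $C\ge2s$, this class has complexity $\Theta(N^s)$.*

The extra $\sqrt N$ in Theorem 4.1 is therefore caused by oscillation. Cycles and multiple stable states alone do not produce it.

### 5.3 Unrestricted Networks

**Theorem 5.3.** *Under Assumption 1, with no bound on neighborhood size or cost, $N2^{N-1}$ experiments suffice and $N(2^{N-1}-2)/3$ are necessary.*

The upper bound is the exhaustive strategy of [2]. The lower bound shows that sharing saves only a constant factor here.

## 6 Conclusion

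Treating a Boolean network as $N$ local problems with shared experiments determines the cost of identifying it. A single sparse rule can be learned with $\Theta(N^s)$ small experiments. Learning all $N$ rules multiplies this by order $1$ if the network always settles, by $N^{1/(s+1)}$ if it is conjunctive, and by $\sqrt N$ in general.

Several questions remain. Theorem 4.3 has a logarithmic gap, and the lower bound of Theorem 4.2 is proved only for deterministic algorithms. The lower bounds for general and conjunctive networks use the worst-case readings that Assumption 1 allows for oscillating genes. Time-series or time-averaged measurements may lead to different rates.

## Appendix A. Proof of Proposition 3.1

Draw an experiment by independently making each gene of $U$ forced to $0$, forced to $1$, or free, with equal probabilities. It meets any one requirement in the definition of a panel with probability at least $3^{-2s-1}$. All genes $v\notin U$ impose the same requirements, so there are at most $(|U|+1)(2|U|+1)^{2s}$ distinct ones. By a union bound, $O(\log(2+|U|))$ independent draws meet all of them with positive probability.

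Suppose $\mathcal N(v)\subseteq Z$. By (1), every experiment that forces $Z$ and leaves $v$ free reads the value of $f_v$. Hence $Z$ passes. Every assignment to $Z$ occurs in such an experiment, so we obtain the full table.

Suppose instead that $\mathcal N(v)\subseteq U$ and that some $u\in\mathcal N(v)$ lies outside $Z$. The set $W=Z\cup\mathcal N(v)$ has size at most $2s$ and excludes $v$. Since $f_v$ depends on $u$, there are two assignments to $W$ that differ only at $u$ and give different values of $f_v$. The panel extends both with $v$ free. By (1) the two readings differ, although the values on $Z$ agree. Hence $Z$ fails. ∎

## Appendix B. Upper Bounds for General Sparse Networks

### B.1 Helper Lemma

**Lemma B.1.** *If some $B^*\in\Gamma$ contains $\mathcal N(v)$, then the winner for $v$ of the heat on $\Gamma$ contains $\mathcal N(v)$, and its observed table is $f_v$.*

*Proof.* By Proposition 3.1, $\mathcal N(v)$ passes on every panel $B^*\cup B'$, so some set qualifies as winner. Any qualifying set $Z\subseteq B$ passes on the panel $B\cup B^*$, which contains $\mathcal N(v)$. Apply Proposition 3.1 to that panel. ∎

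### B.2 Upper Bounds in Theorems 4.1 and 4.2

Put $m=N^{s-1/2}$ and $\gamma=m^{1/(2^r-1)}\ge1$. Run Algorithm 1 with

$$x_1=\lceil2\gamma\sqrt N\rceil,\qquad x_j=\lceil2\gamma^{2^{j-1}}\rceil\quad(j\ge2).$$

Some $s$-set contains $\mathcal N(v)$. By Lemma B.1 and induction, after every round $\mathcal L_v$ has a member that contains $\mathcal N(v)$ and whose table has been observed.

After round $j$, each list has at most $\lceil\rho_j\rceil$ members, where

$$\rho_j=\frac{N^s}{x_1\cdots x_j}\le 2^{-j}\,m\,\gamma^{1-2^j}.$$

Since $\rho_r<1$, one member remains at the end, and the output is correct.

Round 1 uses at most $N^sx_1\le3Nm\gamma$ panels. Round $j\ge2$ does any work only if $\rho_{j-1}>1$. In that case each list has at most $2\rho_{j-1}$ members, so the round uses at most

$$2N\rho_{j-1}x_j\le 2N\cdot2^{1-j}m\gamma^{1-2^{j-1}}\cdot3\gamma^{2^{j-1}}=12\cdot2^{-j}Nm\gamma$$

panels. The total is at most $9Nm\gamma$.

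Each panel involves at most $2s$ genes, so it consists of $O(1)$ experiments of cost at most $2s$. This proves the upper bound in Theorem 4.2. Taking $r$ with $2^r-1\ge\log_2N$ gives $\gamma\le2^s$, which proves the upper bound in Theorem 4.1. ∎

### B.3 Upper Bound in Theorem 4.3

Let $w=\lfloor C/(2s)\rfloor$. Split the genes into $b=\lceil N/w\rceil=O(N/C)$ blocks of size at most $w$. Every neighborhood lies in a union of $s$ blocks.

Split these unions into as few groups of size at most $\lceil\sqrt b\rceil$ as possible, and run a heat on each group. This uses $O(b^{s+1/2})$ panels, each on at most $C$ genes. Each gene $v$ receives a list of at most $2b^{s-1/2}$ winners, each of size at most $s$. By Lemma B.1, one of them contains $\mathcal N(v)$.

Now repeat the following until every list has one member:

1. Pair up the members of each list, leaving at most one unpaired.
2. Pool the pairs from all genes and bundle them $w$ at a time.
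3. Run one panel on the union of each bundle, which has at most $2sw\le C$ genes.
4. From each pair belonging to $v$, keep one member that passes for $v$. If neither passes, keep either one.

If one member of a pair contains $\mathcal N(v)$, then so does the bundle's union. By Proposition 3.1, so does the member we keep. The last member of the list therefore yields $f_v$.

Each pair removes one list entry, so there are at most $2Nb^{s-1/2}$ pairs in all. There are $O(\log b)$ repetitions, each with at most one incomplete bundle. This stage thus uses $O(Nb^{s-1/2}/w+\log b)=O(b^{s+1/2})$ panels. Each panel has $O(\log C)$ experiments. ∎

## Appendix C. Lower Bounds for General Sparse Networks

### C.1 Helper Lemmas

In our hard families, every rule is known except those of certain *target* genes. Target $v$ has a rule $h_v$ from a list $\mathcal L_v$ of distinct candidates. Each choice of the rules $(h_v)$ comes with a fixed readout.

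**Lemma C.1.** *Suppose the following hold for every allowed experiment $e$.*

*(a) The readings of non-targets depend only on $e$. The reading of a target $v$ depends only on $e$ and $h_v$.*

*(b) There are sets $\mathcal T_v(e)\subseteq\mathcal L_v$ with $\sum_v|\mathcal T_v(e)|\le\kappa$ such that all candidates outside $\mathcal T_v(e)$ give the same reading of $v$.*

*Then every randomized algorithm needs at least $\frac1{3\kappa}\sum_v\lfloor|\mathcal L_v|/3\rfloor$ experiments.*

*Proof.* Say that $e$ *tests* the candidates in $\mathcal T_v(e)$. Draw the rules $h_v$ independently and uniformly. Let $R_v$ be the number of distinct candidates of $v$ tested during the run. If the algorithm uses at most $T$ experiments, then $\sum_vR_v\le\kappa T$.

Fix $v$ with $k=\lfloor|\mathcal L_v|/3\rfloor\ge1$. Condition on the algorithm's coins and on the other targets' rules. Simulate the algorithm, always giving it the common reading of $v$ from (b). Stop when it halts, or just before an experiment that would bring the number of tested candidates of $v$ to $k$ or more.

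The simulation tests at most $k-1$ candidates of $v$. If $h_v$ is any other candidate, the real run follows the simulation up to the stop. The real run then either has $R_v\ge k$, or halts with the simulated output, which is right for at most one value of $h_v$. Therefore

$$\mathbb P(\text{correct and }R_v<k)\le k/|\mathcal L_v|\le1/3.$$

Since the algorithm is correct with probability at least $2/3$, we get $\mathbb P(R_v\ge k)\ge1/3$. Thus $\mathbb ER_v\ge k/3$. Sum over $v$. ∎

**Oscillator networks.** Let $n=\lfloor N/3\rfloor$ and assume $C<n$. For $i\in[n]$, *oscillator* $i$ consists of two genes with rules $u_i\leftarrow u_i'$ and $u_i'\leftarrow\neg u_i$. There are at most $n$ targets, whose rules depend only on $u_1,\dots,u_n$. All remaining genes have the constant rule $1$.

An experiment *touches* an oscillator if it forces either of its genes. Let $U$ be the set of touched oscillators, so $|U|\le C$. Some oscillator is untouched, and its two equations have no solution. Hence no experiment has a stable state.

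The closure assigns both genes of each touched oscillator and neither gene of an untouched one. For $i\in U$, write $y_i$ for the value it gives $u_i$. This value depends only on the experiment.

Forced genes read their forced values. We let every free non-target read its value in the closure, or $0$ if it has none. Assumption 1 then imposes just one further condition:

$$\text{if $(y_i)_{i\in U}$ determines the rule of a free target, the target reads that value.}\tag{3}$$

**Parity targets.** Identify an $s$-set $Z\subseteq[n]$ with the rule $\bigoplus_{i\in Z}u_i$. This rule is determined exactly when $Z\subseteq U$, in which case we call $Z$ *covered*. Given lists $\mathcal L_v$ of $s$-sets, let $X_v(U)$ be the number of covered members of $\mathcal L_v$.

**Lemma C.2.** *Parity targets admit readouts that satisfy the hypotheses of Lemma C.1 with any $\kappa\ge\max_{|U|\le C}\sum_v(X_v(U)-1)_+$.*

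*Proof.* Order each list. If the true set of a free target is covered, let the target read its parity. Otherwise let it read the parity of the first covered member of its list, or $0$ if there is none. This satisfies (3). Take $\mathcal T_v(e)$ to be the covered members other than the first. ∎

### C.2 Lower Bound in Theorem 4.1

Choose a prime $q$ with $\sqrt n/2\le q\le\sqrt n$, and put

$$m=\Big\lfloor\tbinom ns\big/q\Big\rfloor=\Theta(N^{s-1/2}).$$

For large $N$ we have $m\le4^sq^{2s-1}\le q^{2s}$. We can therefore choose $m$ distinct polynomials over $\mathbb F_q$ of degree at most $2s$ with zero constant term. Adding all possible constants gives $mq$ distinct polynomials. Assign them to $mq$ distinct $s$-subsets of $[n]$, and write $p_Z$ for the polynomial assigned to $Z$.

Take one target for each point $(a,b)\in\mathbb F_q^2$, with list

$$\mathcal L_{(a,b)}=\{Z:p_Z(a)=b\}.$$

Every list has exactly $m$ members. Two distinct polynomials agree at no more than $2s$ points, so two sets share at most $2s$ lists. An experiment covers at most $C^s$ sets. Hence

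$$\sum_v(X_v(U)-1)_+\le\sum_v\binom{X_v(U)}2\le 2s\binom{C^s}2\le sC^{2s}=:\kappa.\tag{4}$$

By Lemmas C.1 and C.2, at least $q^2\lfloor m/3\rfloor/(3\kappa)=\Omega(N^{s+1/2})$ experiments are needed.

If $C<2s$, take one target whose list consists of two disjoint $s$-sets. No experiment covers both. The two networks then have identical readouts in the construction of Lemma C.2, so no algorithm is correct on both with probability $2/3$. ∎

### C.3 Lower Bound in Theorem 4.2

Use the lists of Section C.2. Consider a correct deterministic $r$-round algorithm with at most $T$ experiments. We may assume that it never repeats an experiment. An adversary keeps a set of *live* candidates for each target, initially the whole list.

On receiving a batch, the adversary forms a graph on the live candidates of each target. Two candidates are adjacent if some experiment in the batch covers both. It keeps only a maximum independent set alive.

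Each experiment of the batch now covers at most one live candidate per target. For a free target, the adversary reports the parity of that candidate, or $0$ if there is none. Any choice of candidates that are live at the end satisfies (3) on all the answers given, and these answers extend to a readout. Correctness therefore requires that every target end with exactly one live candidate.

By (4), the graphs have at most $\kappa T$ edges over all targets and rounds. So some target has a total of $E\le\kappa T/q^2$ edges. Let $\ell_j$ be its number of live candidates after round $j$, with $\ell_0=m$.

By Turán's theorem, a graph with $\ell$ vertices and at most $E$ edges has an independent set of size at least $\ell^2/(\ell+2E)$. Hence $\ell_j\ge\ell_{j-1}^2/(m+2E)$, and

$$1=\ell_r\ge\frac{m^{2^r}}{(m+2E)^{2^r-1}}.$$

A maximum independent set omits at most as many vertices as there are edges, so also $E\ge m-1\ge m/2$. Thus $4E\ge m+2E\ge m^{1+1/(2^r-1)}$, which gives

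$$T\ge\frac{q^2}{4\kappa}\,m^{1+1/(2^r-1)}.$$

The exponent of $m$ is at most $2$, so substituting $m=\Theta(N^{s-1/2})$ costs a constant independent of $r$. ∎

### C.4 Lower Bound in Theorem 4.3

If $C>N/200$, the claimed bound is a constant and there is nothing to prove. Otherwise put

$$\lambda=n/C\ge64,\qquad \mu=\sqrt{\ln(e\lambda)/\lambda}\le1.$$

Take $n$ parity targets. Put each $s$-subset of $[n]$ in each list independently with probability $\mu/\binom Cs$.

Fix $U$ with $|U|=C$. The variables $X_v(U)$ are independent binomials with mean $\mu$, so $\mathbb P(X_v(U)=k)\le\mu^k/k!$. It follows that

$$\mathbb E\,e^{(X_v(U)-1)_+}\le1+\mu^2\sum_{k\ge2}\frac{e^{k-1}}{k!}\le e^{5\mu^2}.$$

By Markov's inequality, $\sum_v(X_v(U)-1)_+$ exceeds $7n\mu^2$ with probability at most $e^{-2n\mu^2}$. There are at most $(e\lambda)^C=e^{n\mu^2}$ such sets $U$, and the sum is monotone in $U$. Also $n\mu^2\ge C\ge2$. So with probability at least $1-e^{-2}$, Lemma C.2 applies with $\kappa=7n\mu^2$.

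The total length of the lists is binomial, with mean

$$n\mu\binom ns\Big/\binom Cs\ge n\mu\lambda^s\ge8n.$$

By Chebyshev's inequality, it is at least $n\mu\lambda^s/2$ with probability at least $1/2$. Fix lists for which both events hold. Then

$$\sum_v\lfloor|\mathcal L_v|/3\rfloor\ge\tfrac13\big(\tfrac12n\mu\lambda^s-2n\big)\ge\tfrac1{12}n\mu\lambda^s.$$

Lemma C.1 now gives the lower bound

$$\frac{\lambda^s}{252\,\mu}=\frac{\lambda^{s+1/2}}{252\sqrt{\ln(e\lambda)}}.\qquad∎$$

## Appendix D. Proofs for Other Classes of Networks

### D.1 Upper Bound in Theorem 5.1

A probe has cost at most $s+1$, and a probe that is useful for $v$ leaves $v$ free. By (1), $v$ reads $1$ if its rule is $h$, and reads $0$ if its rule contains $\ell$. So Algorithm 2 never deletes the true rule, and each probe deletes at least one candidate for every gene for which it is useful.

Let $m_v=|\mathcal H_v|$, and let $l_v$ be the number of distinct literals appearing in $\mathcal H_v$. Suppose $m_v\ge2$. Then $l_v\ge1$ and $m_v\le(l_v+1)^s\le(2l_v)^s$.

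At most one member of $\mathcal H_v$ contains all $l_v$ literals. Every other member misses at least $\max(1,l_v-s)\ge l_v/(s+1)$ of them. The number of probes useful for $v$ is therefore at least

$$\frac{(m_v-1)\,l_v}{s+1}\ge\frac{(m_v-1)^{1+1/s}}{2(s+1)}.$$

This bound also holds when $m_v=1$.

Put $M=\sum_v(m_v-1)$ and $M_0=N^{s+1/(s+1)}$. By convexity,

$$\sum_v(m_v-1)^{1+1/s}\ge M^{1+1/s}N^{-1/s}.$$

There are at most $(3N)^{s+1}$ probes, and $M_0^{1+1/s}=N^{s+1+1/s}$. By averaging, while $M>0$ the chosen probe reduces $M$ by at least

$$\max\big\{1,\;c\,(M/M_0)^{1+1/s}\big\},\qquad c=\frac1{2(s+1)3^{s+1}}.$$

For $j\ge0$, the number of steps that begin with $2^jM_0<M\le2^{j+1}M_0$ is thus at most $2M_02^{-j/s}/c$. At most $M_0$ steps begin with $M\le M_0$. Summing gives $O(M_0)$ experiments. ∎

### D.2 Lower Bound in Theorem 5.1

We use the following published result.

**Lemma D.1 (Kollár, Rónyai and Szabó [8]).** *Let $q$ be a prime power, let $t\ge2$, and let $\mathrm{Nm}:\mathbb F_{q^t}\to\mathbb F_q$ be the norm map. For any distinct $a_1,\dots,a_t\in\mathbb F_{q^t}$, at most $t!$ elements $x\in\mathbb F_{q^t}$ satisfy $\mathrm{Nm}(x+a_i)=1$ for all $i$.*

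Take $t=s+1$ and a prime $q$ with $n^{1/t}/2\le q\le n^{1/t}$. In an oscillator network, index $q^t$ of the oscillators, and $q^t$ targets, by $\mathbb F_{q^t}$. For each target $v$ put

$$A_v=\{i:\mathrm{Nm}(v+i)=1\},\qquad |A_v|=\frac{q^t-1}{q-1}\ge q^s.$$

The candidates for $v$ are the rules $\bigwedge_{i\in Z}u_i$, where $Z$ ranges over the $s$-subsets of $A_v$. All the resulting networks are conjunctive.

Given an experiment, split $U$ into $U_0$ and $U_1$ according to the values $y_i$. A free target $v$ with true set $Z$ reads $1$ if $Z\subseteq U_1$ or $A_v\cap U_0=\emptyset$. Otherwise it reads $0$.

This satisfies (3). The rule is determined to be $1$ only when $Z\subseteq U_1$, and then $v$ reads $1$. It is determined to be $0$ only when $Z$ meets $U_0$, and then both conditions fail.

If $A_v\cap U_0=\emptyset$, let $\mathcal T_v(e)$ be empty. Otherwise let it consist of the candidates contained in $U_1$. In both cases, all other candidates give the same reading.

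If $\mathcal T_v(e)$ is nonempty, then $|A_v\cap U|\ge s+1$. By Lemma D.1, this happens for at most $\binom C{s+1}(s+1)!$ targets. Each of them has $|\mathcal T_v(e)|\le\binom Cs$. So Lemma C.1 applies with $\kappa=O(1)$, and the number of experiments is

$$\Omega\Big(q^{s+1}\binom{q^s}s\Big)=\Omega\big(q^{s^2+s+1}\big)=\Omega\big(N^{s+1/(s+1)}\big).\qquad∎$$

### D.3 Proof of Theorem 5.2

Every observed state is stable, so the true rules stay consistent. Hence Algorithm 3 is correct when it stops. Each experiment forces at most $2s$ genes and leaves free the gene for which it was chosen.

Let $V$ be the span of $\boldsymbol\chi(x)$ over all observed states $x$. Let $V_u\subseteq V$ be the span over the states in which gene $u$ was free. Define

$$\Phi=\sum_{u\in[N]}(\dim V-\dim V_u)\ge0,\qquad K=\sum_{k\le s}\binom Nk.$$

Initially $\Phi=0$.

Suppose an experiment is chosen for gene $v$ and rules $g,g'$, and returns $x$. By (2) and consistency, $\boldsymbol\theta_g-\boldsymbol\theta_{g'}$ is orthogonal to the current $V_v$. Since $g(x)\ne g'(x)$, it is not orthogonal to $\boldsymbol\chi(x)$. Hence $\boldsymbol\chi(x)\notin V_v$. There are two cases.

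- If $\boldsymbol\chi(x)\notin V$, then $\dim V$ rises by one, and so does $\dim V_u$ for every free $u$. Thus $\Phi$ rises by at most $2s$. This case occurs at most $K$ times.
- If $\boldsymbol\chi(x)\in V$, then $\dim V$ is unchanged and $\dim V_v$ rises. Thus $\Phi$ falls by at least one. Since $\Phi\ge0$, this case occurs at most $2sK$ times.

The total is at most $(2s+1)K$.

For completeness we also prove the $\Omega(N^s)$ bound, which is due to [2]. Give $N-1$ genes the constant rule $0$. Let the last gene be the AND of an unknown $s$-set of them. This network is acyclic. When free, the target reads $0$ unless its whole set is forced to $1$. So Lemma C.1 applies with $\kappa=\binom Cs$ and one list of length $\binom{N-1}s$. ∎

### D.4 Proof of Theorem 5.3

For the upper bound, take each gene in turn and force every assignment to the other $N-1$ genes.

For the lower bound, let $w_v(x)=\sum_{u\ne v}x_u$. Set $f_v(x)=0$ if $w_v(x)\equiv0\pmod3$, and $f_v(x)=1$ if $w_v(x)\equiv2\pmod3$. Fill the remaining entries of each rule, viewed as a table on the other $N-1$ genes, with independent fair bits. The number of these bits is

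$$J=N\sum_{j\equiv1\ (\mathrm{mod}\ 3)}\binom{N-1}j\ge\frac{N(2^{N-1}-2)}3.$$

Every state $x$ whose weight is divisible by $3$ satisfies all the rules. Indeed, $x_v=0$ gives $w_v(x)\equiv0$, and $x_v=1$ gives $w_v(x)\equiv2$.

An experiment with at least two free genes has extensions of three consecutive weights, so it has such a state as an extension. Let the readout return a fixed one, which reveals nothing. An experiment with at most one free gene reveals at most one of the $J$ bits. After fewer than $J$ experiments some bit is unseen, and the algorithm is correct with probability at most $1/2$. ∎
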